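# Mixed symmetric duality for non-separable kernels and a minimax theorem on products of convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** A pair of first-order mixed symmetric dual programmes is formulated over products of cones, with square root terms and a kernel that may couple all the variables. The kernels for which weak duality holds for every choice of cones and origin are characterised. Their sections need not be quasi-convex, but their level sets meet every product of segments in a connected set. We prove that Sion's minimax theorem remains true under this weaker property, on arbitrary finite or infinite products of convex sets, with separate semicontinuity and compactness on one side. The property is also shown to be necessary in a precise sense. Strong and converse duality for global solutions follow under attainment and boundedness assumptions, without conditions on the Hessian. Special cases include Shapley's saddle point theorem for stationary strategies and a minimax equality for the spectral radius.

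**Keywords:** mixed symmetric duality, non-separable kernel, minimax theorem, block quasi-convexity, cone constraints, stochastic games

## INTRODUCTION

Dantzig et al. [1] attached a symmetric pair of non-linear programmes to a convex-concave kernel, and Bazaraa and Goode [2] carried the construction over to cones. Mond and Weir [3] gave a second pair, suited to pseudo-convex-pseudo-concave kernels. Chandra et al. [4] introduced mixed symmetric duality to unite the two models. Non-differentiable and second-order versions are due to Yang et al. [5], Agarwal et al. [6], and Kailey and Gupta [7]. The last of these is the starting point of this paper.

In [4-7] the kernel has the form $f(x^1,y^1)+g(x^2,y^2)$ and no constraint links the two summands. The mixed pair therefore consists of two independent pairs. This leaves open whether mixed duality survives when the Wolfe and Mond-Weir variables interact. The obstacle is a missing minimax theorem. Sion's theorem [8] covers either summand, but a sum of quasi-convex functions of separate variables is rarely quasi-convex (Debreu and Koopmans [9]).

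In this paper we isolate the property that such sums retain, which we call *block quasi-convexity*, and prove the minimax theorem for it (Theorem 3). The topological assumptions are those of Sion: lower semicontinuity in one variable, upper semicontinuity in the other, and compactness on one side. The number and dimensions of the blocks are unrestricted. Theorem 4 shows that the class is maximal among those closed under two elementary operations. We also characterise weak duality for non-separable kernels, uniformly in the cones and the origin, and derive strong and converse duality under attainment and boundedness assumptions.

Several minimax theorems already replace convexity by a topological condition. König [10] requires connected *intersections* of level sets, which can fail here. Ricceri [11] needs connectedness only of single level sets, with one variable ranging over an interval. Debreu [12] assumes joint continuity and contractible sets of best replies on compact polyhedra. Thoma et al. [13] study connectedness of level sets and solution sets for invex problems.

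Sets that meet boxes in connected sets are known in approximation theory as Menger-connected sets; see Brown [14] and Alimov and Tsar'kov [15]. For finitely many blocks, Brown's results and Michael's finite-dimensional selection theorem [16] suggest another route to Theorem 3. Our proof uses neither. It does borrow the partitions of unity of Browder [17] and the successive approximations of Michael [16]. To our knowledge, Theorem 3 has not been stated before.

## NOTATIONS AND PRELIMINARIES

The positive polar of a closed convex cone $C\subseteq R^n$ is $C^*=\{\xi:\xi^Tx\ge0\text{ for all }x\in C\}$. Lower and upper semicontinuous are abbreviated to lsc and usc. The empty set counts as connected.

**Definition 1.** A *convex product* is a set $X=\prod_{i\in I}X_i$ with the product topology, where $I$ is any index set and each $X_i$ is a non-empty convex subset of a real Hausdorff topological vector space. The components $x^i$ of $x\in X$ are its *blocks*. The *box* spanned by $x,u\in X$ is the compact set $\prod_i[x^i,u^i]$, and the segments $[x^i,u^i]$ are its *sides*.

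**Definition 2.** A function $\psi:X\to R$ is *block quasi-convex* if $P\cap\{\psi\le c\}$ is connected for every box $P\subseteq X$ and every $c\in R$. It is *block quasi-concave* if $-\psi$ is block quasi-convex.

For one block this is ordinary quasi-convexity. Two points of a box span a sub-box, so Definition 2 is equivalent to the following: any $x,u$ lie in a connected subset of their box on which $\psi\le\max\{\psi(x),\psi(u)\}$. This has two consequences.

- Each strict sublevel set $\{\psi<c\}$ meets every convex product contained in $X$ in a connected set.
- If $\psi_1,\psi_2$ are block quasi-convex functions of disjoint groups of blocks, then so is $\psi_1+\psi_2$. Indeed, label the points so that $\psi_1(u)\le\psi_1(x)$, and pass from $x$ to $u$ by moving the first group and then the second.

**Definition 3.** Let $x=(x^0,x^1,\dots,x^k)\in R^n$, and let $\nabla_i$ denote the gradient in $x^i$. A differentiable function $\psi:R^n\to R$ is *mixed convex* if, for all $x,u$,

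$$(x^i-u^i)^T\nabla_i\psi(u)\ge0\quad(i=1,\dots,k)\ \Rightarrow\ \psi(x)\ge\psi(u)+(x^0-u^0)^T\nabla_0\psi(u).$$

For $k=0$ this is convexity. For $k=1$ with $x^0$ absent it is pseudo-convexity.

**Lemma 1.** An lsc function $\psi$ on a convex product is block quasi-convex if and only if, for every box $P$ and every $c$, the projection of $P\cap\{\psi\le c\}$ on each side of $P$ is convex.

**Proof.** Necessity is clear. Conversely, suppose that $P\cap\{\psi\le c\}$ is the union of disjoint non-empty compact sets $S_0,S_1$. By compactness and Zorn's lemma there is a minimal sub-box $P'$ meeting both. It is not a point, so some side $i$ is non-degenerate.

The projections of $S_0\cap P'$ and $S_1\cap P'$ on this side are compact and have a convex union. Hence they share a point. Fixing block $i$ at that point gives a smaller box meeting both sets, a contradiction. ∎

**Lemma 2.** Let $\psi$ be continuous on a convex product. If on every box each local minimiser of $\psi$ is a global minimiser on that box, then $\psi$ is block quasi-convex.

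**Proof.** Parametrise a side of a box by $t\in[0,1]$, and let $m(t)$ be the minimum of $\psi$ on the corresponding slice. By compactness, $m$ is continuous. If the condition of Lemma 1 fails for this side, there are $t_1<t_2<t_3$ with $m(t_1),m(t_3)\le c<m(t_2)$.

Choose $c'\in(c,m(t_2))$, and let $t_4$ be the first $t>t_2$ with $m(t)=c'$. Then $m\ge c'$ on $[t_2,t_4]$. A minimiser on the slice $t=t_4$ is therefore a local minimiser on the sub-box $t_1\le t\le t_4$. It is not global there, since $m(t_1)<c'$. ∎

**Lemma 3.** If a real-valued lsc function $\psi$ is the pointwise limit of a monotone sequence of lsc block quasi-convex functions $\psi_n$, then $\psi$ is block quasi-convex.

**Proof.** A nested intersection of compact connected sets is connected. For an increasing sequence, apply this to the sets $P\cap\{\psi_n\le c\}$.

For a decreasing sequence and $\varepsilon>0$, the set $U_\varepsilon=P\cap\bigcup_n\{\psi_n\le c+\varepsilon\}$ is connected and contains $P\cap\{\psi\le c\}$. Its closure lies in $\{\psi\le c+\varepsilon\}$. Hence $P\cap\{\psi\le c\}=\bigcap_\varepsilon\overline{U_\varepsilon}$ is connected. ∎

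## PROBLEM FORMULATION

Let $x=(x^0,\dots,x^k)\in R^n$ and $y=(y^0,\dots,y^l)\in R^m$. The blocks numbered $0$ are of Wolfe type and may be absent. The others are of Mond-Weir type. Let $C=\prod_{i=0}^kC_i$ and $Q=\prod_{j=0}^lQ_j$ be products of closed convex cones, and let $K:R^n\times R^m\to R$ be differentiable.

Let $D=\operatorname{diag}(D_0,\dots,D_k)$ and $E=\operatorname{diag}(E_0,\dots,E_l)$ be symmetric positive semi-definite. Put

$$\sigma_D(x)=\sum_i\big((x^i)^TD_ix^i\big)^{1/2},\qquad W=\{w:(w^i)^TD_iw^i\le1\text{ for all }i\},$$

and define $\sigma_E$ and $Z$ from $E$ in the same way. By the generalised Schwarz inequality, $\sigma_D$ is the support function of the compact convex set $DW$. Thus

$$\sigma_D(x)=\max_{w\in W}x^TDw,\qquad \partial\sigma_D(u)=\{Dw:w\in W,\ u^TDw=\sigma_D(u)\}.\tag{1}$$

**Primal Problem (NMP)**

$$\text{Minimise } L(x,y,z)=K(x,y)+\sigma_D(x)-y^TEz+(y^0)^T\eta^0$$

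subject to

$$\eta:=Ez-\nabla_yK(x,y)\in Q^*,\qquad (y^j)^T\eta^j\le0\ \ (j=1,\dots,l),\qquad z\in Z,\quad x\in C.$$

**Dual Problem (NMD)**

$$\text{Maximise } M(u,v,w)=K(u,v)-\sigma_E(v)+u^TDw-(u^0)^T\xi^0$$

subject to

$$\xi:=\nabla_xK(u,v)+Dw\in C^*,\qquad (u^i)^T\xi^i\le0\ \ (i=1,\dots,k),\qquad w\in W,\quad v\in Q.$$

We write $\mathcal K(x,y)=K(x,y)+\sigma_D(x)-\sigma_E(y)$ and use the following hypothesis.

**(H)** The functions $K(\cdot,y)+(\cdot)^TDw$ and $-K(x,\cdot)+(\cdot)^TEz$ are mixed convex for all $x\in R^n$, $y\in R^m$, $w\in W$ and $z\in Z$.

## RESULTS AND DISCUSSION

We first settle weak duality, then prove the minimax theorem, and finally deduce strong and converse duality.

**Theorem 1 (Weak duality)**

If (H) holds, then all feasible points of NMP and NMD satisfy

$$L(x,y,z)\ \ge\ \sup_Q\mathcal K(x,\cdot)\ \ge\ \inf_C\mathcal K(\cdot,v)\ \ge\ M(u,v,w).\tag{2}$$

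Conversely, suppose that $L\ge M$ at all feasible points, for every translate $K(\bar x+\cdot,\bar y+\cdot)$ of the kernel and every choice of the cones $C_i,Q_j$. Then (H) holds.

**Proof.** Let $(u,v,w)$ be feasible for NMD, and put $\psi=K(\cdot,v)+(\cdot)^TDw$, so that $\nabla\psi(u)=\xi$. For $x\in C$ we have $(x^0)^T\xi^0\ge0$, and $(x^i-u^i)^T\xi^i\ge0$ for $i\ge1$. By (1) and (H),

$$\mathcal K(x,v)\ge\psi(x)-\sigma_E(v)\ge\psi(u)+(x^0-u^0)^T\xi^0-\sigma_E(v)\ge M(u,v,w).$$

This is the last inequality of (2). The first is symmetric, and the middle one is immediate.

For the converse, fix $\bar x,\bar u,\bar y$ and $w\in W$. Put $\xi=\nabla_xK(\bar u,\bar y)+Dw$, and suppose that $(\bar x^i-\bar u^i)^T\xi^i\ge0$ for $i\ge1$. Take for $C$ a coordinate orthant containing $\xi$, and for $Q$ one containing $-\nabla_yK(\bar x,\bar y)$. These cones are self-polar products.

For the translated kernel, $(0,0,0)$ is primal feasible and $(\bar u-\bar x,0,w)$ is dual feasible. The inequality $L\ge M$ reads

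$$K(\bar x,\bar y)+\bar x^TDw\ge K(\bar u,\bar y)+\bar u^TDw+(\bar x^0-\bar u^0)^T\xi^0.$$

This is the first half of (H). The second half is symmetric. ∎

Thus the kernel may couple the blocks. The next theorem shows that the cone may not, if all convex and pseudo-convex summands are to be admitted.

**Theorem 2 (Necessity of product cones)**

Let $C\subseteq R^{n_0}\times R^{n_1}$ be a closed convex cone. The following are equivalent.

*(i)* $C=C_0\times C_1$ for closed convex cones $C_i\subseteq R^{n_i}$.

*(ii)* For all differentiable convex $f$ and pseudo-convex $g$,

$$f(x^0)+g(x^1)\ge f(u^0)-(u^0)^T\nabla f(u^0)+g(u^1)$$

whenever $x\in C$, $(\nabla f(u^0),\nabla g(u^1))\in C^*$ and $(u^1)^T\nabla g(u^1)\le0$.

**Proof.** Since $f+g$ is mixed convex, Theorem 1 shows that (i) implies (ii).

Assume (ii), and let $x\in C$ and $(a,b)\in C^*$. Take $u=0$, $f(x^0)=a^Tx^0$ and $g(x^1)=\varphi(b^Tx^1)$, where $\varphi$ is smooth, $\varphi'>0$, $\varphi(0)=0$ and $\varphi'(0)=1$. We obtain

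$$a^Tx^0+\varphi(b^Tx^1)\ge0.$$

For a given $t\ne0$, the value $\varphi(t)$ can be any number with the sign of $t$. Hence $b^Tx^1\ge0$ and $a^Tx^0\ge0$. So $(x^0,0)$ and $(0,x^1)$ lie in $C^{**}=C$, which gives (i). ∎

**Theorem 3 (Minimax theorem)**

Let $X=\prod_{i\in I}X_i$ and $Y=\prod_{j\in J}Y_j$ be convex products, and let $\Phi:X\times Y\to R$. Suppose that

*(i)* $\Phi(\cdot,y)$ is lsc and block quasi-convex for every $y$,

*(ii)* $\Phi(x,\cdot)$ is usc and block quasi-concave for every $x$, and

*(iii)* either some $\Phi(\cdot,y)$ has compact sublevel sets, or some $\Phi(x,\cdot)$ has compact superlevel sets. (This holds if $X$ or $Y$ is compact.)

Then

$$\inf_{x\in X}\sup_{y\in Y}\Phi(x,y)=\sup_{y\in Y}\inf_{x\in X}\Phi(x,y).$$

**Proof.** By symmetry, assume the first alternative in (iii). If the equality fails, choose real numbers $a,b$ with

$$\sup_y\inf_x\Phi<a<b<\inf_x\sup_y\Phi.$$

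*Step 1: reduction to products of polytopes.* The closed sets $\{\Phi(\cdot,y)\le b\}$, $y\in Y$, have empty intersection, and one of them is compact. So there is a finite set $G\subseteq Y$ with $\max_{y\in G}\Phi(x,y)>b$ for all $x$. Replace $Y$ by the compact set $\prod_j\operatorname{conv}\{y^j:y\in G\}$.

The open sets $\{\Phi(x,\cdot)<a\}$ cover the new $Y$. Choose a finite subcover, indexed by $F\subseteq X$, and replace $X$ by $\prod_i\operatorname{conv}\{x^i:x\in F\}$. Now $X$ and $Y$ are compact, (i) and (ii) still hold, and the sets

$$A_0(y)=\{x\in X:\Phi(x,y)<a\},\qquad B_0(x)=\{y\in Y:\Phi(x,y)>b\}$$

are non-empty for all $y\in Y$ and $x\in X$.

Each factor is now a polytope with its Euclidean topology. On each factor choose a non-empty finite family of affine functions that separates points. Regard them as functions on $X$ or $Y$, and call them *coordinates*. By the Stone-Weierstrass theorem, a continuous real function on $X$ or $Y$ is a uniform limit of a sequence of polynomials in the coordinates. Its value is therefore determined by countably many coordinates.

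*Step 2: successive narrowing.* We construct sets $A_0(y)\supseteq A_1(y)\supseteq\cdots$ with two properties:

(α) $A_n(y)$ is non-empty and is the intersection of $A_0(y)$ with a convex product;

(β) $\{y:x\in A_n(y)\}$ is open for every $x$.

Both hold for $n=0$. Suppose they hold for $n$. Since $Y$ is compact, there are a finite set $F_n\subseteq X$ and a continuous partition of unity $(p_{n,x})_{x\in F_n}$ on $Y$ such that

$$p_{n,x}(y)>0\ \Rightarrow\ x\in A_n(y).\tag{3}$$

Put $s_n(y)=\sum_{x\in F_n}p_{n,x}(y)\,x$. For a coordinate $\lambda_n$ on $X$, specified below, define

$$A_{n+1}(y)=\{x\in A_n(y):|\lambda_n(x)-\lambda_n(s_n(y))|<2^{-n}\}.\tag{4}$$

The point $s_n(y)$ need not belong to $A_n(y)$. However, $A_n(y)$ is connected by (α) and (i), so $\lambda_n(A_n(y))$ is an interval. By (3), this interval contains $\lambda_n(s_n(y))$. Hence $A_{n+1}(y)$ is non-empty. The new restriction is convex and involves one block, so (α) holds for $n+1$. Property (β) follows from the continuity of $s_n$.

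In the same way we construct sets $B_n(x)$, finite sets $G_n\subseteq Y$, partitions of unity $(q_{n,y})_{y\in G_n}$ on $X$, maps $t_n(x)=\sum_{y\in G_n}q_{n,y}(x)\,y$, and coordinates $\gamma_n$ on $Y$.

The two constructions run together. At stage $n$, both partitions of unity are chosen before $\lambda_n$ and $\gamma_n$. Fix in advance pairwise disjoint infinite sets $N_n\subseteq\{n,n+1,\dots\}$. At stage $n$, take a non-empty countable set of coordinates that determines all the functions $q_{n,y}$. Prescribe $\lambda_r$ for $r\in N_n$ so that each of these coordinates occurs infinitely often. Prescribe $\gamma_r$ for $r\in N_n$ from the functions $p_{n,x}$ likewise. Unprescribed choices are arbitrary. This ensures:

(γ) Every $q_{n,y}$ is determined by the coordinates occurring infinitely often in $(\lambda_r)$, and every $p_{n,x}$ by those occurring infinitely often in $(\gamma_r)$.

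*Step 3: fixed points.* Brouwer's theorem, applied to $s_n\circ t_n$ on the polytope $\operatorname{conv}F_n$, gives points with $u_n=s_n(v_n)$ and $v_n=t_n(u_n)$. For $n>r$, the point $u_n$ is a convex combination of points of $A_n(v_n)\subseteq A_{r+1}(v_n)$. By (4),

$$|\lambda_r(u_n)-\lambda_r(s_r(v_n))|<2^{-r}.$$

Let $(u,v)$ be a cluster point of $(u_n,v_n)$ in $X\times Y$. By continuity and symmetry, for every $r$,

$$|\lambda_r(u)-\lambda_r(s_r(v))|\le2^{-r},\qquad|\gamma_r(v)-\gamma_r(t_r(u))|\le2^{-r}.\tag{5}$$

*Step 4: contradiction.* For each $n$, choose $x_n\in F_n$ with $p_{n,x_n}(v)>0$ and $y_n\in G_n$ with $q_{n,y_n}(u)>0$. Let $x^*$ and $y^*$ be cluster points of these sequences. Since $x_n\in A_{r+1}(v)$ and $y_n\in B_{r+1}(u)$ for $n>r$, relations (4) and (5) give

$$|\lambda_r(x^*)-\lambda_r(u)|\le2^{1-r},\qquad|\gamma_r(y^*)-\gamma_r(v)|\le2^{1-r}.$$

So $x^*$ agrees with $u$, and $y^*$ with $v$, in every coordinate that occurs infinitely often. By (γ),

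$$p_{n,x_n}(y^*)=p_{n,x_n}(v)>0,\qquad q_{n,y_n}(x^*)=q_{n,y_n}(u)>0.$$

By (3) and its counterpart, $\Phi(x_n,y^*)<a$ and $\Phi(x^*,y_n)>b$ for every $n$. Lower semicontinuity of $\Phi(\cdot,y^*)$ gives $\Phi(x^*,y^*)\le a$. Upper semicontinuity of $\Phi(x^*,\cdot)$ gives $\Phi(x^*,y^*)\ge b$. This contradicts $a<b$. ∎

**Remark.** Intersections of sublevel sets need not be connected in Theorem 3. On $[0,1]^2\times[-1,1]$, with scalar blocks $x_1,x_2$, take

$$\Phi(x,y)=\min\{y(2-x_1-x_2),\,-y(x_1^2+x_2^2)\}.$$

This kernel is concave in $y$. Each $\Phi(\cdot,y)$ is a sum of monotone functions of single blocks, so it is block quasi-convex. Yet $\{\Phi(\cdot,-1)\le-1\}\cap\{\Phi(\cdot,1)\le-1\}$ consists of the two points $(1,0)$ and $(0,1)$.

**Theorem 4 (Maximality)**

An lsc function $\psi$ on a convex product is block quasi-convex if and only if the minimax equality holds on $P\times[-1,1]$ for

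$$\Phi(x,y)=\max\{\psi(x),\,c+y\,\ell(x)\},$$

for every box $P$, every $c\in R$ and every affine function $\ell$ on $P$ that depends on one block.

**Proof.** Let $\psi$ be block quasi-convex. A non-empty sublevel set of $\Phi(\cdot,y)$ is a sublevel set of $\psi$ intersected with a sub-box. Also, $\Phi(x,\cdot)$ is continuous and monotone. So Theorem 3 applies.

If $\psi$ is not block quasi-convex, Lemma 1 gives $P$, $c$ and $\ell$ such that $\ell$ takes both signs on $P\cap\{\psi\le c\}$ but does not vanish there. Then $\min_x\Phi(x,y)\le c$ for every $y$. On the other hand, $\max_y\Phi(x,y)=\max\{\psi(x),c+|\ell(x)|\}$ is lsc and exceeds $c$ everywhere on the compact set $P$. Its minimum therefore exceeds $c$. ∎

Consequently, suppose a class of lsc functions can serve as the sections $\Phi(\cdot,y)$ in Theorem 3. If it is closed under restriction to boxes and under maxima with affine functions of one block, then all its members are block quasi-convex.

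The next lemma connects Theorem 3 with the dual programmes.

**Lemma 4.** Assume (H). Then $\mathcal K$ satisfies (i) and (ii) of Theorem 3 on $C\times Q$. If $v\in Q$ and $u$ minimises $\mathcal K(\cdot,v)$ on $C$, then some $(u,v,w)$ is feasible for NMD with $M(u,v,w)=\mathcal K(u,v)$. The symmetric statement holds for NMP.

**Proof.** Let $u$ be a local minimiser of $\mathcal K(\cdot,v)$ on a closed convex product $P$. The directional derivatives at $u$ into $P$ are non-negative. Hence $u$ minimises the convex function $x\mapsto x^T\nabla_xK(u,v)+\sigma_D(x)$ on $P$.

By (1), there is $w\in W$ with $u^TDw=\sigma_D(u)$ such that $\xi=\nabla_xK(u,v)+Dw$ satisfies $(x-u)^T\xi\ge0$ on $P$. Varying one block at a time gives

$$(x^i-u^i)^T\xi^i\ge0\qquad(x\in P,\ i=0,\dots,k).\tag{6}$$

By (1), (6) and (H), for $x\in P$,

$$K(x,v)+\sigma_D(x)\ge K(x,v)+x^TDw\ge K(u,v)+\sigma_D(u).$$

So $u$ is a global minimiser on $P$. By Lemma 2, the continuous function $\mathcal K(\cdot,v)$ is block quasi-convex.

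For $P=C$, relation (6) gives $\xi^i\in C_i^*$ and $(u^i)^T\xi^i=0$ for all $i$. Thus $(u,v,w)$ is feasible and $M(u,v,w)=\mathcal K(u,v)$. The assertions for the other variable are symmetric. ∎

**Theorem 5 (Strong duality)**

Let (H) hold, and let $(\bar x,\hat y,\hat z)$ be a global optimal solution of NMP. Suppose that

*(i)* $\mathcal K(x,\cdot)$ attains its maximum on $Q$ for every $x\in C$, and

*(ii)* for at least one $x\in C$, its superlevel sets in $Q$ are bounded.

Then there exist $\bar y,\bar w$ such that $(\bar x,\bar y)$ is a saddle point of $\mathcal K$ on $C\times Q$, the point $(\bar x,\bar y,\bar w)$ is a global optimal solution of NMD, and the two optimal values are equal.

**Proof.** Put $\mu=L(\bar x,\hat y,\hat z)$. By (i) and Lemma 4, each number $\max_Q\mathcal K(x,\cdot)$ with $x\in C$ is a feasible value of NMP, and so is at least $\mu$. By (2), $\max_Q\mathcal K(\bar x,\cdot)\le\mu$. Lemma 4, hypothesis (ii) and Theorem 3 now give

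$$\mu=\max_{y\in Q}\mathcal K(\bar x,y)=\inf_{x\in C}\max_{y\in Q}\mathcal K(x,y)=\sup_{y\in Q}\inf_{x\in C}\mathcal K(x,y).$$

The function $y\mapsto\inf_C\mathcal K(\cdot,y)$ is usc, and its superlevel sets in $Q$ are compact by (ii). It therefore attains its supremum at some $\bar y$, and

$$\mathcal K(\bar x,y)\le\mu\le\mathcal K(x,\bar y)\qquad(x\in C,\ y\in Q).$$

So $(\bar x,\bar y)$ is a saddle point with value $\mu$. Lemma 4 supplies a dual feasible point $(\bar x,\bar y,\bar w)$ with $M=\mu$. It is optimal by Theorem 1. ∎

**Theorem 6 (Converse duality)**

Let (H) hold, and let $(\hat u,\bar v,\hat w)$ be a global optimal solution of NMD. Suppose that $\mathcal K(\cdot,v)$ attains its minimum on $C$ for every $v\in Q$, and has bounded sublevel sets in $C$ for at least one $v\in Q$. Then NMP has a global optimal solution $(\bar u,\bar v,\bar z)$, and the two optimal values are equal.

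**Proof.** Apply Theorem 5 to the kernel $(y,x)\mapsto-K(x,y)$, with $(C,D)$ and $(Q,E)$ interchanged. ∎

**Theorem 7 (Existence of a common solution)**

Let (H) hold. Suppose that $\mathcal K(\cdot,y_0)$ has bounded sublevel sets in $C$ for one $y_0\in Q$, and that $\mathcal K(x_0,\cdot)$ has bounded superlevel sets in $Q$ for one $x_0\in C$. Then NMP and NMD have global optimal solutions $(\bar x,\bar y,\bar z)$ and $(\bar x,\bar y,\bar w)$ with equal values.

**Proof.** By Lemma 4 and Theorem 3, the upper and lower values of $\mathcal K$ coincide. The common value lies between $\min_C\mathcal K(\cdot,y_0)$ and $\max_Q\mathcal K(x_0,\cdot)$, so it is finite. The outer infimum and supremum are attained, by semicontinuity and the two boundedness assumptions. This gives a saddle point $(\bar x,\bar y)$. Lemma 4 and Theorem 1 complete the proof. ∎

**Special Cases**

1. *Sion's theorem.* With one block on each side, Theorem 3 gives the theorem of Sion [8].

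2. *Separable mixed programmes.* Let $k=l=1$ and $K=f(x^0,y^0)+g(x^1,y^1)$. Then NMP and NMD are the programmes of [7] with the second-order variables set to zero. Under the assumptions of Theorem 7, the resulting points are feasible for the second-order pair and have equal values. They are therefore optimal for that pair whenever it satisfies weak duality. No assumption on the definiteness of second or third derivatives is used.

3. *Coupled Wolfe and Mond-Weir blocks.* Let $D=0$ and $E=0$, let the Mond-Weir blocks be scalar, and put
$$K(x,y)=f\big(x^0,\alpha_1(x^1),\dots,\alpha_k(x^k);\ y^0,\beta_1(y^1),\dots,\beta_l(y^l)\big).$$
Here $f$ is any differentiable convex-concave function, and the $\alpha_i,\beta_j$ have positive derivatives. Since $\alpha_i(x^i)-\alpha_i(u^i)$ has the sign of $x^i-u^i$, the gradient inequality for $f$ gives (H).

4. *Discounted stochastic games.* Let $S$ be a finite or countable set of states with finite action sets. Let $X_s,Y_s$ be the simplices of mixed actions at $s$. The reward $r_s$ and row $s$ of the substochastic transition matrix $T$ are bilinear in $(x^s,y^s)$. For bounded rewards, $0<\delta<1$ and an everywhere positive initial distribution $\pi$, the payoff
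$$\Phi_\delta(x,y)=\pi^TV,\qquad V=(I-\delta T)^{-1}r,$$
is continuous on $X\times Y$, being a uniform limit of finite-horizon payoffs.

   Fix $y$. The standard policy improvement identity (see Kakade and Langford [18]) is
$$\Phi_\delta(x,y)-\Phi_\delta(u,y)=\sum_sd_s(x)\,\Delta_s(x^s),\tag{7}$$
where $d(x)^T=\pi^T(I-\delta T(x))^{-1}$ is positive and
$$\Delta_s(x^s)=r_s(x^s)+\delta T_s(x^s)V(u)-V_s(u).$$
Each $\Delta_s$ is affine and vanishes at $u^s$. If $u$ is a local minimiser on a box, moving one block shows that $\Delta_s\ge0$ on the corresponding side. By (7), $u$ is then a global minimiser on the box.

   The same argument applies to the maximiser. Lemma 2 and Theorem 3 therefore give a saddle point in stationary strategies, which for finite $S$ is due to Shapley [19].

   These games also supply kernels for NMP and NMD. Let $S$ be finite, with two actions for each player in each state, and write each probability as a logistic function of a real variable. Then (7) gives (H), with $D=0$, $E=0$ and no Wolfe blocks.

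5. *Reachability games.* In the preceding case let $S$ be finite. Let $r_s$ be the probability of passing in one step to an absorbing target outside $S$. As $\delta\uparrow1$, $\Phi_\delta$ increases to the probability $\Phi$ of reaching the target. This limit is lsc but may be discontinuous.

   Let $Y^\circ$ be the product of the relatively open simplices. For fixed $x$, the set $S'$ of states from which the target can be reached is the same for all $y\in Y^\circ$. Hence $\Phi(x,\cdot)=\pi_{S'}^T(I-T_{S'S'})^{-1}r_{S'}$ is continuous on $Y^\circ$.

   By Lemma 3, Theorem 3 applies on $X\times Y^\circ$. Lower semicontinuity in $y$ gives $\sup_{Y^\circ}\Phi(x,\cdot)=\sup_Y\Phi(x,\cdot)$, so
$$\min_X\sup_Y\Phi=\sup_{Y^\circ}\min_X\Phi.$$
This recovers the value in stationary strategies for these games (Everett [20]).

6. *Spectral radius.* Let $\mathcal A$ and $\mathcal B$ be non-empty convex sets of non-negative $p\times q$ and $q\times p$ matrices, at least one of them compact. Suppose that each is either a product of sets of rows or a product of sets of columns. Then the spectral radius $\rho$ satisfies
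$$\inf_{A\in\mathcal A}\sup_{B\in\mathcal B}\rho(AB)=\sup_{B\in\mathcal B}\inf_{A\in\mathcal A}\rho(AB).\tag{8}$$

   To see this, let $N(x)$ be a positive square matrix whose row $s$ is affine in $x^s$. Let $h$ be a right Perron vector of $N(u)$, and let $d(x)$ be the left Perron vector of $N(x)$ with $d(x)^Th=1$. Then
$$\rho(N(x))-\rho(N(u))=\sum_sd_s(x)\big(N_s(x^s)-N_s(u^s)\big)h.$$
This has the form (7), so $\rho(N(\cdot))$ is both block quasi-convex and block quasi-concave. Adding $\varepsilon\downarrow0$ to every entry and using Lemma 3 extends this to non-negative matrices. Since $\rho(AB)=\rho(BA)=\rho(A^TB^T)=\rho(B^TA^T)$, Theorem 3 gives (8) in all four cases.

   When both players choose rows from compact sets, (8) is due to Asarin et al. [21], who do not need convexity. The case of rows against columns appears to be new. Convexity cannot be dropped there, as $\mathcal A=\{e_1^T,e_2^T\}$ and $\mathcal B=\{e_1,e_2\}$ show.

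## CONCLUSIONS

First-order mixed symmetric duality does not require a separable kernel. Weak duality for all origins and all product cones is equivalent to (H). Under the stated attainment and boundedness assumptions, (H) also yields strong and converse duality for global solutions. These results rest on an extension of Sion's theorem to block quasi-convex sections on arbitrary convex products, which is maximal in the sense of Theorem 4. Second-order terms for non-separable kernels, and strong duality at solutions that are only local, have not been treated here.

## REFERENCES

1. G. B. Dantzig, E. Eisenberg and R. W. Cottle, "Symmetric dual nonlinear programs", *Pacific J. Math.*, **1965**, *15*, 809-812.
2. M. S. Bazaraa and J. J. Goode, "On symmetric duality in nonlinear programming", *Oper. Res.*, **1973**, *21*, 1-9.
3. B. Mond and T. Weir, "Generalized concavity and duality", in: S. Schaible and W. T. Ziemba (Eds.), *Generalized Concavity in Optimization and Economics*, Academic Press, New York, **1981**, pp. 263-279.
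4. S. Chandra, I. Husain and Abha, "On mixed symmetric duality in mathematical programming", *Opsearch*, **1999**, *36*, 165-171.
5. X. M. Yang, K. L. Teo and X. Q. Yang, "Mixed symmetric duality in nondifferentiable mathematical programming", *Indian J. Pure Appl. Math.*, **2003**, *34*, 805-815.
6. R. P. Agarwal, I. Ahmad, S. K. Gupta and N. Kailey, "Generalized second-order mixed symmetric duality in nondifferentiable mathematical programming", *Abstr. Appl. Anal.*, **2011**, Article 103597.
7. N. Kailey and S. K. Gupta, "Non-differentiable second-order mixed symmetric duality with cone constraints", *Maejo Int. J. Sci. Technol.*, **2012**, *6*, 356-371.
8. M. Sion, "On general minimax theorems", *Pacific J. Math.*, **1958**, *8*, 171-176.
9. G. Debreu and T. C. Koopmans, "Additively decomposed quasiconvex functions", *Math. Program.*, **1982**, *24*, 1-38.
10. H. König, "A general minimax theorem based on connectedness", *Arch. Math.*, **1992**, *59*, 55-64.
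11. B. Ricceri, "Some topological mini-max theorems via an alternative principle for multifunctions", *Arch. Math.*, **1993**, *60*, 367-377.
12. G. Debreu, "A social equilibrium existence theorem", *Proc. Natl. Acad. Sci. USA*, **1952**, *38*, 886-893.
13. V. Thoma, Z. Shen and N. He, "On the connectedness of sublevel sets in invex optimization", arXiv:2604.12045, **2026**.
14. A. L. Brown, "Suns in normed linear spaces which are finite dimensional", *Math. Ann.*, **1987**, *279*, 87-101.
15. A. R. Alimov and I. G. Tsar'kov, "Connectedness and solarity in problems of best and near-best approximation", *Russian Math. Surveys*, **2016**, *71*, 1-77.
16. E. Michael, "Continuous selections I, II", *Ann. of Math.*, **1956**, *63*, 361-382 and *64*, 562-580.
17. F. E. Browder, "The fixed point theory of multi-valued mappings in topological vector spaces", *Math. Ann.*, **1968**, *177*, 283-301.
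18. S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning", *Proc. 19th Int. Conf. Machine Learning*, **2002**, pp. 267-274.
19. L. S. Shapley, "Stochastic games", *Proc. Natl. Acad. Sci. USA*, **1953**, *39*, 1095-1100.
20. H. Everett, "Recursive games", in: *Contributions to the Theory of Games III*, Princeton University Press, Princeton, **1957**, pp. 47-78.
21. E. Asarin, J. Cervelle, A. Degorre, C. Dima, F. Horn and V. Kozyakin, "Entropy games and matrix multiplication games", *Proc. STACS*, LIPIcs 47, **2016**, Article 11.
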